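\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\def\R{\mathbb{R}}
\def\J{\mathcal{J}}
\def\N{\mathcal{N}}
\def\e{\varepsilon}
\def\s{\sigma}
\def\w{\omega}
\def\g{\gamma}
\def\dist{\operatorname{dist}}

\title{A fourth-order Maximum Principle for singular controls\\
on a control bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth optimal control problems with fixed time and end points,
and with piecewise smooth controls. The multiplier of the Maximum Principle
can be chosen so that it satisfies a sharp strengthening of the generalized
Legendre--Clebsch condition of every order. No assumption on normality or
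corank is made. The new inequality involves the fourth derivative of the
Hamiltonian along certain singular directions, which in corank one are all
of them. We also prove a converse for smooth controls with a Legendre form
of constant rank, a unique maximizer of the Hamiltonian and immersed
velocity sets. There the Goh condition and the strict inequality of order
one imply that short arcs are locally optimal. In corank one we obtain
matching necessary and sufficient conditions for such arcs of any length.
\end{abstract}

\noindent\textbf{AMS classification:} 49K15, 93B27.

\section{Introduction and preliminary definitions}

The starting point of this paper is Langerock's version \cite{Lan} of the
Maximum Principle \cite{Pont} for control bundles: an optimal control admits
a multiplier along which it maximizes the Hamiltonian $h$. When this maximum
is degenerate, more can be said. The multiplier can then be required to
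satisfy the Goh condition and the generalized Legendre--Clebsch conditions
$K_q\ge0$, where $q$ is the order of the singular direction under
consideration. These conditions go back to Kelley, Kopp and Moyer \cite{KKM}
and to Goh \cite{Goh}. For end point constraints and several multipliers, see
Agrachev and Gamkrelidze \cite{AG}, Krener \cite{Kre}, Agrachev and Sarychev
\cite{ASar}, and \cite[Ch.~20]{ASac}.

For systems that are nonlinear in the control, these inequalities are not
sharp. Our main result, Theorem~\ref{main}, adds to $K_q\ge0$ the inequality
\begin{equation}\label{intro}
3\,\{Y_{q-1},h''\}^2\;\le\;K_q\,|h''''| .
\end{equation}
Here $Y_{q-1}$ is the $(q-1)$-th total time derivative of the switching
function, and the braces denote the Poisson bracket. The primes denote
derivatives along any curve of control values that leaves the optimal control
in a \emph{neutral} direction (Definition~\ref{neutral}). In corank one every
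singular direction is neutral. One multiplier serves for all orders, all
directions and all smooth arcs, whether the control is normal or abnormal.
The constant $3$ is optimal for each $q$, and in higher corank neutrality
cannot be omitted.

Theorem~\ref{converse} shows that at order one no gap remains, apart from the
usual one between weak and strict inequalities. It concerns smooth controls
with a Legendre form of constant rank and a unique maximizer of $h$, and it
applies either to short arcs with immersed velocity sets or to arcs of corank
one. Matching necessary and sufficient conditions are known for regular and
piecewise regular extremals \cite{MO,AM}. For singular extremals they are known
when the singular controls enter linearly: see Dmitruk \cite{Dmi} and Aronna
\cite{Aro}. It is a classical observation that a positive second variation
need not give a minimum when the Legendre form degenerates. To my knowledge,
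the inequality (\ref{intro}) and its converse are new. They add nothing where
the Legendre form is nondegenerate, and no converse is claimed for $q\ge2$.

The idea is to let the control oscillate with amplitude $\sqrt\e$ in a
singular direction. The variance of the oscillation then acts as an
additional, one-sided control of size $\e$. This rests on relaxation
\cite{War}, and it is related to the use of second-order tangents to the
control set \cite{FO}. The closest earlier corrections to $K_1\ge0$ known to me
are Dmitruk's cubic condition \cite{Dmi} and Dykhta's variational maximum
principle \cite{Dyk}, both for controls that enter linearly. The higher-order
Goh conditions of \cite{BMS} concern that case too. Our variations differ from
the point variations of \cite{Kre,BS,Sus} in that they produce a displacement
of lower order, which is removed elsewhere on the interval. The selection of
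a single multiplier follows an idea of Milyutin \cite{Mil}, and the
integrations by parts are those of Goh \cite{Goh}.

We now fix the setting of \cite{Lan}. All data are smooth, and manifolds have
no boundary. A \emph{geometric optimal control structure} consists of fibre
bundles $\tau:M\to\R$ and $\nu:U\to M$, a bundle map $\rho:U\to J^1\tau$ over
the identity, and a function $L$ on $U$. A \emph{control} is a piecewise
smooth, left continuous section $u:[a,b]\to U$ of $\tau\circ\nu$ whose base
curve $c=\nu\circ u$ is continuous and satisfies $j^1c=\rho\circ u$. It is
\emph{optimal} if it minimizes $\J(u)=\int_a^bL(u(t))\,dt$ among the controls
with the same end points $c(a)$ and $c(b)$.

Throughout, $u$ is a fixed control. On a tube around the graph of $c$ we
choose fibred coordinates $(t,x)$, where $x$ ranges over a closed ball
$B\subset\R^n$ with $c(t)$ in its interior. The tube is contractible, so we
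can also fix a trivialization of $\nu$ over it, with fibre $F$ of dimension
$k\ge1$. A control that starts at $c(a)$ and stays in the tube is then a
piecewise smooth map $v:[a,b]\to F$. Its state and running cost obey
\begin{equation}\label{system}
(\dot x,\dot J)=f(t,x,v),\qquad f=(\rho,L).
\end{equation}
On each closed smooth piece of $u$ we choose charts of $F$ that are centred
at $u(t)$ and depend smoothly on $t$. Derivatives such as $f_v$ and $f_{vv}$
refer to these charts and are taken at $v=0$. A \emph{field} is a piecewise
smooth function of $t$ with values in $\R^k$. We write $\mathcal O$ for $]a,b[$
with the break points of $u$ removed.

\section{Multipliers and the end point map}\label{secmult}

Put $h(t,x,p,v)=p\cdot\rho(t,x,v)+\lambda L(t,x,v)$. By a \emph{multiplier} of
$u$ we mean a pair $(\eta,\lambda)\neq0$, with $\lambda\le0$ constant and
$\eta$ continuous, such that $\dot\eta=-h_x$ and $u(t)$ maximizes
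$h(t,c(t),\eta(t),\cdot)$ on $F$ for every $t$. These are the multipliers of
\cite{Lan} with $\lambda\le0$, written in coordinates.

Let $R(t)$ be the transition matrix, from $t$ to $b$, of the linearization of
(\ref{system}) along $u$. The solutions of the adjoint equation are
$(\eta(t),\lambda)=\zeta R(t)$ with $\zeta\in(\R^{n+1})^*$, and we identify
them with $\zeta$. For an interval $I\subset[a,b]$ and $e\in F$, put
\[
m(I,e)=\int_IR(t)\big(f(t,c(t),e)-f(t,c(t),u(t))\big)\,dt .
\]
A nonzero $\zeta$ is a multiplier iff it is nonpositive on $\partial_J$ and on
all the vectors $m(I,e)$. Let $\mathbb B$ be the closed unit ball of
$(\R^{n+1})^*$, let $S$ be its boundary, and let $Z\subset S$ be the compact
set of unit multipliers.

\begin{defn}\label{neutral}
Let $\mathcal R\subset\R^{n+1}$ be the span of all vectors
$R(t)f_v(t,c(t))z$, with $t\in[a,b]$ and $z\in\R^k$. The \emph{corank} of $u$ is
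the codimension of $\mathcal R$. A field $w$ is \emph{neutral} on an interval
$I$ if $R(t)f_{vv}(t,c(t))(w(t),w(t))\in\mathcal R$ for all $t\in I$.
\end{defn}

Along any multiplier, the maximum condition gives
\begin{equation}\label{maxjet}
h_v=0,\qquad h_{vv}\le0,\qquad h_{vvv}=0\ \text{ on }\ker h_{vv}.
\end{equation}
A field with values in the kernel of the \emph{Legendre form} $h_{vv}$ is
called \emph{singular} for that multiplier. Multipliers annihilate
$\mathcal R$, so a neutral field is singular for each of them. In corank one,
$\mathcal R=\ker\zeta$ for any multiplier $\zeta$, and the two notions coincide.

We measure the distance between controls by
\[
d(v,v')=\int_a^b\|f(t,\cdot,v(t))-f(t,\cdot,v'(t))\|_{C^1(B)}\,dt .
\]
If $d(v,u)$ is small, Gronwall's inequality shows that the trajectory $x_v$
exists on $[a,b]$ and is uniformly close to $c$. The \emph{end point map}
\[
E(v)=\big(x_v(b)-c(b),\ \J(v)-\J(u)\big)
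\]
is then defined and continuous. Variation of constants gives
\begin{equation}\label{compare}
E(v')-E(v)=\int_a^bR_{v,v'}(t)\big(f(t,x_{v'},v')-f(t,x_{v'},v)\big)\,dt .
\end{equation}
Here $R_{v,v'}$ is the transition matrix associated with the mean of
$f_x(t,\cdot,v(t))$ over the segment from $x_v(t)$ to $x_{v'}(t)$. It tends to
$R$ uniformly as $v,v'\to u$.

The next proposition is the only place where optimality enters. It is the
usual fixed point argument, with needle variations superposed on a given
family of controls.

\begin{prop}\label{cover}
Let $u$ be optimal and let $\Phi:\mathbb B\to\R^{n+1}$ be continuous. Suppose
that for each small $r>0$ we have a number $s_r\ge0$ and a $d$-continuous
family of controls $v_r(\theta)$, $\theta\in\mathbb B$, such that
\[
d(v_r(\theta),u)\to0,\qquad E(v_r(\theta))+s_r\partial_J=r\Phi(\theta)+o(r)
\]
uniformly in $\theta$ as $r\to0$. Then $\zeta\Phi(\zeta)\le0$ for some
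$\zeta\in Z$. In particular, $Z$ is not empty.
\end{prop}

\begin{proof}
Suppose that the compact set $\{\zeta\in S\mid\zeta\Phi(\zeta)\le0\}$ does not
meet $Z$. Then there are vectors $m_0=\partial_J$ and $m_j=m(I_j,e_j)$,
$j=1,\dots,l$, and constants $A,\kappa>0$, such that
\begin{equation}\label{positive}
\zeta\Phi(\zeta)+A\sum_{j=0}^l(\zeta m_j)_+^2\ge2\kappa\qquad(\zeta\in S).
\end{equation}
For $j\ge1$ put $b_j=rA(\theta m_j)_+$. Given an integer $P$, let $T_j$ be the
set of $t\in I_j$ for which the fractional part of $Pt$ lies in
$]b_1+\dots+b_{j-1},\,b_1+\dots+b_j]$. For small $r$ we have $\sum b_j<1$, and
\[
\int_{T_j}g\,dt-b_j\int_{I_j}g\,dt\to0\qquad(P\to\infty)
\]
uniformly in $\theta$ and for $g$ in a compact subset of $L^1$. This is clear
for step functions, and it follows in general by density. Choose $P=P(r)$ so
that the difference is at most $r^2$ for $g=1$, for the components of the
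integrands of the $m_j$, and for the integrands of all the
$d(v_r(\theta),u)$.

Let $\tilde v_r(\theta)$ equal $e_j$ on $T_j$ and $v_r(\theta)$ elsewhere. This
family of controls is continuous in $\theta$ and tends to $u$ uniformly. Each
$T_j$ has measure $O(r)$, and it contributes $o(r)$ to $d(v_r(\theta),u)$. So
(\ref{compare}) gives
\[
E(\tilde v_r(\theta))=E(v_r(\theta))+\sum_{j\ge1}b_jm_j+o(r).
\]
By (\ref{positive}), for small $r$ the continuous map
\[
\theta\mapsto r^{-1}\big(E(\tilde v_r(\theta))+s_r\partial_J\big)
+\big(A(\theta m_0)_++\kappa\big)\partial_J
\]
has positive pairing with $\theta$ on $S$. By Brouwer's theorem it has a zero.
At this zero, $E(\tilde v_r(\theta))$ is a negative multiple of $\partial_J$,
which contradicts optimality. For the last assertion take $v_r=u$, $s_r=0$
and $\Phi=0$.
\end{proof}

\section{Oscillating variations and the corrected second variation}

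\begin{defn}
An \emph{oscillating variation} $\w=(z;w^1,\dots,w^N)$ consists of a field $z$
and a nonempty finite list of fields $w^i$. Writing $\langle\cdot\rangle$ for
the mean over this list, we associate with it the functions of $(t,x)$
\begin{align*}
g_1&=f_vz+\tfrac12\langle f_{vv}(w,w)\rangle,\\
g_2&=\tfrac12f_{vv}(z,z)+\tfrac12\langle f_{vvv}(z,w,w)\rangle
+\tfrac1{24}\langle f_{vvvv}(w,w,w,w)\rangle ,
\end{align*}
and the Hamiltonians $G_i=(p,\lambda)\cdot g_i$. Its \emph{first variation} is
$\ell(\w)=\int_a^bR(t)g_1(t,c(t))\,dt$. We call $\w$ \emph{critical} if
$\ell(\w)$ lies on the closed ray $-\R_+\partial_J$.
\end{defn}

The reason for this definition is that the mean of $f(t,x,v)$ over the $2N$
values $v=\e z\pm\sqrt\e\,w^i$ equals
\begin{equation}\label{mean}
f(t,x,u(t))+\e g_1+\e^2g_2+O(\e^3)\quad\text{in }C^2(B).
\end{equation}

For $s\ge0$ let $s\w=(sz;\sqrt s\,w^1,\dots,\sqrt s\,w^N)$. Let $\w\oplus\w'$
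consist of $z+z'$ and the list of all fields $w^i\pm w'^j$. Then $g_1$ and
$\ell$ are additive and positively homogeneous. So are the \emph{moments}
$(z,\Theta)$ of $\w$, where $\Theta=\langle w\otimes w\rangle$.

Fix $\zeta$, and hence a curve $(c(t),\eta(t))$ in phase space. Unless they
are being differentiated, functions of $(t,x,p)$ will be evaluated on this
curve. Put $h_0(t,x,p)=h(t,x,p,u(t))$ and
\[
\{G,H\}=G_pH_x-G_xH_p,\qquad DG=G_t+\{h_0,G\},\qquad \vec G=(G_p,-G_x).
\]
For vectors $\chi=(\xi,\pi)$ and $\chi'=(\xi',\pi')$ along the curve, define
\[
\s(\chi,\chi')=\pi\xi'-\pi'\xi,\qquad
\nabla\chi=(\dot\xi-\rho_x\xi,\ \dot\pi+h_{xx}\xi+\pi\rho_x).
\]
Direct computation gives
\begin{equation}\label{rules}
\s(\vec G,\vec H)=\{G,H\},\quad \nabla\vec G=\overrightarrow{DG},\quad
\tfrac{d}{dt}\s(\chi,\chi')=\s(\nabla\chi,\chi')+\s(\chi,\nabla\chi').
\end{equation}

\begin{defn}
Let $\chi=(\xi,\pi)$ solve $\nabla\chi=\vec G_1$ with $\chi(a)=0$. The
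\emph{corrected second variation} is
\[
\Omega_\zeta(\w)=\int_a^b\Big(G_2+\tfrac12\s(\chi,\vec G_1)\Big)dt .
\]
\end{defn}

It is linear in $\zeta$. Differentiating $\pi\xi$, one finds
\begin{equation}\label{direct}
\Omega_\zeta(\w)-\tfrac12\pi(b)\xi(b)
=\int_a^b\Big(G_2+(G_1)_x\xi+\tfrac12h_{xx}(\xi,\xi)\Big)dt .
\end{equation}
Note that $\xi(b)$ is the $x$-component of $\ell(\w)$, so it vanishes when $\w$
is critical. If, in addition, all $w^i$ are zero, then $\Omega_\zeta$ is the
ordinary second variation.

We have $\Omega_\zeta(s\w)=s^2\Omega_\zeta(\w)$ and
\begin{equation}\label{cross}
\Omega_\zeta(\w\oplus\w')=\Omega_\zeta(\w)+\Omega_\zeta(\w')+\Psi_\zeta(\w,\w'),
\end{equation}
where $\Psi_\zeta$ is bilinear in the moments. Indeed, $G_1$ and $\chi$ are
linear in the moments, and the mixed part of $G_2$ is
\[
h_{vv}(z,z')+\tfrac12h_{vvv}(z,\Theta')+\tfrac12h_{vvv}(z',\Theta)
+\tfrac14h_{vvvv}(\Theta,\Theta').
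\]

Suppose that $\vec G_1=\nabla\Gamma+V$, where $\Gamma$ is continuous and
$\Gamma(a)=0$. Let $W$ solve $\nabla W=V$ with $W(a)=0$. Then $\chi=\Gamma+W$,
and integrating $\s(W,\nabla\Gamma)$ by parts gives
\begin{equation}\label{goh}
\Omega_\zeta(\w)=\int_a^b\Big(G_2+\tfrac12\s(\Gamma,\nabla\Gamma)+\s(\Gamma,V)
+\tfrac12\s(W,V)\Big)dt+\tfrac12\s(W(b),\Gamma(b)).
\end{equation}

\begin{lem}\label{family}
Let $\w_\alpha$ be finitely many oscillating variations, let
$a_\alpha:\mathbb B\to\R_+$ be continuous, and put
$\w(\theta)=\bigoplus_\alpha a_\alpha(\theta)\w_\alpha$. There are continuous
families of controls $v_\e(\theta)$ and a continuous map $\Phi$ such that,
uniformly in $\theta$,
\[
d(v_\e(\theta),u)\to0,\qquad
E(v_\e(\theta))=\e\,\ell(\w(\theta))+\e^2\Phi(\theta)+o(\e^2).
\]
If $\w(\theta)$ is critical, then $\zeta\Phi(\theta)=\Omega_\zeta(\w(\theta))$
for all $\zeta$.
\end{lem}

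\begin{proof}
The list of $\w(\theta)$ has a fixed length $N$, and its fields depend
continuously on $\theta$. Let $v_\e(\theta)$ run cyclically through the $2N$
functions $\e z\pm\sqrt\e\,w^i$ on consecutive intervals of length $1/P$. For
fixed $\e$, the averaging theorem \cite{War} shows that, as $P\to\infty$, the
solution of (\ref{system}) tends to the solution for the mean vector field
(\ref{mean}). The convergence is uniform in $\theta$, because all the vector
fields involved have uniformly bounded derivatives on a fixed subdivision of
$[a,b]$. Choose $P=P(\e)$ so that the error is at most $\e^3$.

Now expand the solution for (\ref{mean}) in powers of $\e$. At time $b$, the
coefficient of $\e$ is $\ell(\w(\theta))$, and that of $\e^2$ is
\[
\Phi(\theta)=\int_a^bR(t)\Big(g_2+(g_1)_x\xi+\tfrac12f_{xx}(\xi,\xi)\Big)dt .
\]
The last assertion follows from (\ref{direct}).
\end{proof}

\begin{cor}\label{necessary}
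If $u$ is optimal and $\w$ is critical, then $\Omega_\zeta(\w)\le0$ for some
multiplier $\zeta$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{family} to the constant family $\w$. Then use
Proposition~\ref{cover}, with $r=\e^2$ and $s_r=\e|\ell(\w)|$.
\end{proof}

\section{The Maximum Principle and singular controls}

The multiplier in Corollary~\ref{necessary} depends on the variation. We
first remove this dependence for variations that tend weakly to zero.

A \emph{test variation} is an oscillating variation whose fields are smooth,
with compact support in $\mathcal O$. A sequence $\w_j$ of test variations is
\emph{weakly null} if the integral of its moments against any smooth function
on $\mathcal O$ tends to zero. For a fixed test variation $\w$, Fubini's theorem
shows that $\Psi_\zeta(\w,\w_j)$ is such an integral. By linearity in $\zeta$,
it follows that
\begin{equation}\label{weak}
\sup_{\zeta\in S}|\Psi_\zeta(\w,\w_j)|\to0
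\quad\text{for every weakly null sequence }\w_j .
\end{equation}

\begin{prop}\label{single}
If $u$ is optimal, there is a multiplier $\zeta$ such that
$\limsup_j\Omega_\zeta(\w_j)\le0$ for every weakly null sequence with
$\ell(\w_j)\in\mathcal R$.
\end{prop}

\begin{proof}
It suffices to treat sequences with $\ell(\w_j)=0$. Indeed, there are finitely
many test variations $(z_i;0)$ whose first variations form a basis of
$\mathcal R$. Since $\ell(\w_j)\to0$, we can cancel $\ell(\w_j)$ by adding a
linear combination of the $z_i$ whose coefficients tend to zero. The sequence
remains weakly null. By (\ref{cross}) and (\ref{weak}), $\Omega_\zeta(\w_j)$
changes by $o(1)$.

Suppose that the assertion fails for every $\zeta\in Z$. Pass to subsequences
and multiply by bounded factors. For each $\zeta\in Z$ we then have a weakly
null sequence with $\ell(\w_j)=0$ and $\Omega_\zeta(\w_j)=2$. Using
(\ref{weak}) and the compactness of $Z$, we construct successively finite sets
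$\mathcal F_0,\dots,\mathcal F_n$ of test variations with $\ell=0$, such that:
\begin{enumerate}
\item for each $i$, the open sets $\{\zeta\in S\mid\Omega_\zeta(\w)>1\}$, with
$\w\in\mathcal F_i$, cover $Z$;
\item $|\Psi_\zeta(\w,\w')|\le1/(n+1)$ for all $\zeta\in S$, whenever
$\w\in\mathcal F_i$ and $\w'\in\mathcal F_{i'}$ with $i<i'$.
\end{enumerate}

Take a fine triangulation of the $n$-sphere $S$. Give each vertex of its
barycentric subdivision a colour, namely the dimension of the simplex of which
it is the barycentre. Open stars of distinct vertices of equal colour are
disjoint. Let $O_\alpha$ be the open stars that meet $Z$. If the triangulation
is fine enough, then for each $O_\alpha$, of colour $i$ say, there is an
$\w_\alpha\in\mathcal F_i$ with $\Omega_\zeta(\w_\alpha)>1$ on $O_\alpha$.

For $\zeta\in S$ and $0\le s\le1$, put
$a_\alpha(s\zeta)=s\dist(\zeta,S\setminus O_\alpha)$, and form $\w(\theta)$ as
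in Lemma~\ref{family}. At each point at most $n+1$ coefficients are nonzero,
and they have different colours. Hence, for $\zeta\in Z$,
\[
\Omega_\zeta(\w(\zeta))\ge\sum_\alpha a_\alpha^2
-\frac1{n+1}\sum_{\alpha<\beta}a_\alpha a_\beta
\ge\frac12\sum_\alpha a_\alpha^2>0 .
\]
Since $\ell(\w(\theta))=0$, this contradicts Lemma~\ref{family} and
Proposition~\ref{cover}.
\end{proof}

Let a multiplier be given, and let $y$ be a smooth singular field on an open
interval $I\subset\mathcal O$. Define the functions
\[
Y_0=h_vy,\qquad Y_i=D^iY_0,\qquad K_i=\{Y_{i-1},Y_i\}.
\]
We say that $y$ has \emph{order at least $q$} if $K_1,\dots,K_{q-1}$ vanish
along the extremal over $I$. Every singular field has order at least one.

\begin{lem}\label{isotropic}
If $y$ has order at least $q$, then $\{Y_i,Y_j\}=0$ along the extremal over
$I$ whenever $i+j\le2q-2$.
\end{lem}

\begin{proof}
By (\ref{rules}), the time derivative of $\{Y_i,Y_j\}$ is
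$\{Y_{i+1},Y_j\}+\{Y_i,Y_{j+1}\}$. So if all brackets with $i+j=l-1$ vanish,
those with $i+j=l$ agree up to sign. For even $l$, one of them is
$\{Y_{l/2},Y_{l/2}\}=0$. For odd $l\le2q-3$, one of them is $K_{(l+1)/2}=0$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Every optimal control admits a multiplier $(\eta,\lambda)$, $\lambda\le0$, with
the following property. Let $I\subset\mathcal O$ be an open interval and let
$q\ge1$. Let $y,z,w$ be smooth fields on $I$, where $y$ is singular of order at
least $q$ for this multiplier and $w$ is neutral. Let $G_1,G_2$ be the
Hamiltonians of $(z;w)$. Then, along the extremal over $I$,
\begin{equation}\label{pointwise}
-\tfrac12s^2K_q+s\{Y_{q-1},G_1\}+G_2\le0\qquad\text{for all }s\in\R .
\end{equation}
Equivalently, $K_q\ge0$ and
\begin{equation}\label{discriminant}
3\,\{Y_{q-1},h''\}^2\le K_q\,|h''''| ,
\end{equation}
where the primes denote derivatives of $r\mapsto h(t,x,p,rw+r^2z)$ at $r=0$.
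\end{thm}

\begin{proof}
We have $h''=2G_1$ and $h''''=24G_2$. Along the extremal, the first three
derivatives in $r$ vanish by (\ref{maxjet}), so the maximum condition gives
$G_2\le0$. This shows that the two formulations are equivalent.

Take the multiplier of Proposition~\ref{single} and argue by induction on $q$.
Since $K_1=\dots=K_{q-1}=0$, the inequalities of lower order give
\begin{equation}\label{lower}
\{Y_i,G_1\}=0\ \text{ over }I\qquad(0\le i\le q-2).
\end{equation}
For $q=1$ this statement is empty.

Fix $t_0\in I$ and $s\in\R$. Choose a smooth function $\psi\ge0$ with compact
support and $\int\psi^4=1$. For small $\delta>0$ put
$\varphi(t)=\delta^{-1/2}\psi((t-t_0)/\delta)^2$, so that $\int\varphi^2=1$ and
$\int\varphi=O(\delta^{1/2})$. Consider the test variation
\[
\w_\delta=\big((-1)^{q-1}s\varphi^{(q)}y+\varphi z\,;\ \sqrt\varphi\,w\big).
\]
Integration by parts shows that $\w_\delta$ is weakly null as $\delta\to0$.
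Since $w$ is neutral, $\ell(\w_\delta)\in\mathcal R$.

The first Hamiltonian of $\w_\delta$ is
$(-1)^{q-1}s\varphi^{(q)}Y_0+\varphi G_1$. Along the extremal, the second one
equals $\varphi^2G_2$, because all terms containing $y$ vanish by
(\ref{maxjet}). Put
\[
\Gamma=s\sum_{i=0}^{q-1}(-1)^{q-1-i}\varphi^{(q-1-i)}\vec Y_i .
\]
By (\ref{rules}) the derivative of this sum telescopes:
\[
\nabla\Gamma=(-1)^{q-1}s\varphi^{(q)}\vec Y_0+s\varphi\vec Y_q .
\]
We may therefore apply (\ref{goh}) with $V=\varphi(\vec G_1-s\vec Y_q)$.
Lemma~\ref{isotropic} and (\ref{lower}) give
\[
\s(\Gamma,\nabla\Gamma)=s^2\varphi^2K_q,\qquad
\s(\Gamma,V)=\varphi^2\big(s\{Y_{q-1},G_1\}-s^2K_q\big).
\]
Moreover $\Gamma(b)=0$, and both $\int|V|$ and $\sup|W|$ are $O(\delta^{1/2})$.
Thus
\[
\Omega_\zeta(\w_\delta)=\int\varphi^2\Big(-\tfrac12s^2K_q+s\{Y_{q-1},G_1\}
+G_2\Big)dt+O(\delta).
\]
As $\delta\to0$, this tends to the left-hand side of (\ref{pointwise}) at
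$t_0$. The limit is nonpositive by Proposition~\ref{single}.
\end{proof}

The classical conditions are the case $w=0$. In particular, take $q=1$, $w=0$
and $z$ singular. Then $G_2=0$, and (\ref{pointwise}) gives the Goh condition
\begin{equation}\label{gohcond}
\{h_vy,h_vz\}=0\qquad\text{for all smooth singular fields }y,z .
\end{equation}
For $w\ne0$, the theorem gives the equalities (\ref{lower}) and, when
$\{Y_{q-1},h''\}\neq0$, a positive lower bound for $K_q$.

\section{Sufficient conditions for optimality}

In this section $u$ is smooth on $[a,b]$, and $\zeta$ is a multiplier whose
Legendre form has constant rank. After a linear change of the charts of $F$,
the kernel of this form is a fixed subspace $\N\subset\R^k$. We write
$z=z^0+z^1$, with $z^0\in\N$ and $z^1\in\N^\perp$. For a variation $(z;w)$ with
$w\in\N$, put
\[
y(t)=\int_a^tz^0,\qquad
\g(z;w)=|y(b)|^2+\int_a^b\big(|y|^2+|z^1|^2+|w|^4\big)dt .
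\]
For a vector $y\in\N$, let $Y_0[y]$, $Y_1[y]$ and $K_1[y]$ be the functions
belonging to the constant field $y$. Denote by
\[
\Pi_t(y,z,w)=-\tfrac12K_1[y]+\{Y_0[y],G_1\}+G_2
\]
the left-hand side of (\ref{pointwise}) for $q=s=1$.

Let $\mathcal K\subset U$ be a compact neighbourhood of the graph of $u$. We
say that $u$ is \emph{strictly locally optimal in $\mathcal K$} if every other
control with values in $\mathcal K$, with the same end points, and with base
curve close enough to $c$ in the uniform norm, has a larger cost.

\begin{thm}\label{converse}
With $u$ and $\zeta$ as above, assume that for each $t$ the only point of
$\mathcal K$ over $c(t)$ at which $h$ attains its maximum is $u(t)$.
\begin{enumerate}
\item Let $u$ have corank one. If $u$ is optimal, then $\Omega_\zeta\le0$ on all
critical variations $(z;w)$ with $w\in\N$. Conversely, if
$\Omega_\zeta\le-\kappa\g$ on these variations for some $\kappa>0$, then $u$ is
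strictly locally optimal in $\mathcal K$.
\item Let the corank be arbitrary. Assume that, for all $t$, the map $\rho_v$
is injective on $\N$, the Goh condition (\ref{gohcond}) holds, and
$\Pi_t(y,z,w)<0$ for every nonzero $(y,z,w)\in\N\times\N^\perp\times\N$. Then the
restriction of $u$ to any sufficiently short subinterval is strictly locally
optimal in $\mathcal K$.
\end{enumerate}
\end{thm}

\begin{proof}
In (1), the maximum is strict, so $-\zeta$ is not a multiplier. Hence $\zeta$ is
unique up to a positive factor, and necessity follows from
Corollary~\ref{necessary}.

For sufficiency we show in both cases that there are $\kappa_0,C>0$ with
\begin{equation}\label{coercive}
\Omega_\zeta(z;w)\le-\kappa_0\g+C\beta^2,\qquad
\beta=\dist\big(\ell(z;w),-\R_+\partial_J\big),
\end{equation}
for all fields $z$ and all fields $w\in\N$. We then deduce optimality from
(\ref{coercive}). In (\ref{goh}) we shall take
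\[
\Gamma=\vec Y_0[y(t)],\qquad V=\vec G_1(z^1;w)-\vec Y_1[y(t)] .
\]
Since $\chi=\Gamma+W$, this choice shows that
\begin{equation}\label{size}
\|\chi\|_{L^2}+|\chi(b)|\le C\sqrt\g .
\end{equation}

\emph{The estimate (\ref{coercive}) in case (1).} We have
$\ell(z;w)\in\ker\zeta=\mathcal R$. The distance from $\ell(z;w)$ to
$\mathcal R\cap(-\R_+\partial_J)$ is at most $C\beta$. So we can make $(z;w)$
critical by adding a combination of the fixed fields $z_i$ from the proof of
Proposition~\ref{single}, with coefficients $O(\beta)$. This changes $\sqrt\g$ by
$O(\beta)$. Each $\Psi_\zeta((z_i;0),(z;w))$ is an integral of the moments of
$(z;w)$ against a smooth function on $[a,b]$. Integrating the term in $z^0$ by
parts, we see that it is $O(\sqrt\g)$. So $\Omega_\zeta$ changes by
$O(\beta\sqrt\g+\beta^2)$, and Young's inequality gives (\ref{coercive}).

\emph{The estimate (\ref{coercive}) in case (2).} Let $[a,b]$ now denote a
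subinterval of length $T$. The constants in this paragraph do not depend on it.
Put $\g_0=\g-|y(b)|^2$. Both $\int|V|$ and $\sup|W|$ are at most
$C\sqrt{T\g_0}$. The Goh condition gives $\s(\Gamma,\nabla\Gamma)=K_1[y]$, so
(\ref{goh}) yields
\[
\Omega_\zeta\le\int_a^b\Pi_t(y,z^1,w)\,dt+CT\g_0+C\sqrt{T\g_0}\,|y(b)| .
\]
We have $\Pi_t(sy,sz,\sqrt s\,w)=s^2\Pi_t(y,z,w)$ for $s\ge0$. By compactness,
the integral is therefore at most $-\kappa_1\g_0$ for some $\kappa_1>0$.
Furthermore $\xi(b)=\rho_vy(b)+O(|W(b)|)$, and $|\xi(b)|\le\beta$. Hence
$|y(b)|\le C(\beta+\sqrt{T\g_0})$, and (\ref{coercive}) follows for small $T$.

\emph{Local optimality.} By dominated convergence, (\ref{coercive}) extends to
bounded measurable $z$ and $w$. Suppose that there is a sequence of controls
$v\ne u$ with values in $\mathcal K$, with the same end points as $u$, with
$\J(v)\le\J(u)$, and such that $X=x_v-c$ tends to zero uniformly. Below,
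$o(1)$ refers to this sequence. The adjoint equation gives
\begin{equation}\label{exact}
0\le\zeta E(v)=\int_a^b\big(h(t,x_v,\eta,v)-h(t,c,\eta,u)-h_xX\big)dt .
\end{equation}
So the integral of $h(t,c,\eta,u)-h(t,c,\eta,v)\ge0$ tends to zero. Since the
maximizer is unique, $v\to u$ in measure.

Fix a small $\e>0$. The constants below do not depend on $\e$, and we may
assume that $\sup|X|\le\e$. Let $A$ be the set of times at which $v(t)$ lies
outside the ball of radius $\e$ in the chart at $u(t)$. Put $z=v$ off $A$ and
$z=0$ on $A$, and put $w=z^0$. Then $|A|$, $\sup|y|$ and $\g=\g(z;w)$ all tend
to zero.

Let $\Delta(t)\in\R^{n+1}$ be the increment of $(x,J)$ produced by $v$, minus the
solution of the linearized equation with forcing $g_1$ and zero initial value.
Its $x$-component is $X-\xi$, and $\Delta(b)=E(v)-\ell(z;w)$. By Taylor's
formula, $\Delta$ solves the linearized equation with a forcing $\mu$ that
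satisfies
\[
|\mu|\le C\e\big(|X|+|z^1|+|w|^2\big)+C\,1_A .
\]
For small $\e$, Gronwall's inequality and (\ref{size}) then give
\begin{equation}\label{error}
\|X\|_{L^2}\le C(\sqrt\g+|A|),\qquad \sup|\Delta|\le C(\e\sqrt\g+|A|).
\end{equation}

On $A$, the integrand of (\ref{exact}) is eventually at most $-m_\e$, for some
constant $m_\e>0$. Off $A$, Taylor's formula and (\ref{maxjet}) show that it
equals
\[
G_2+(G_1)_xX+\tfrac12h_{xx}(X,X)+O\big(\e(|X|^2+|z^1|^2+|w|^4)\big).
\]
The first three terms of this expression are $o(1)$ on $A$, so we may integrate
them over all of $[a,b]$, at the cost of $o(1)|A|$.

We next replace $X$ by $\xi$ in these three terms. By (\ref{error}), this
changes their integral by
\[
\int_a^bh_{xv}(X-\xi,z^0)\,dt+O(\e\g)+o(1)|A| .
\]
Write $z^0=\dot y$ and integrate by parts. The remaining integral is then
bounded by
\[
C\sqrt\g\,\sup|\Delta|+C\int_a^b|y|\,|\mu|\,dt\le C\e\g+o(1)|A| .
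\]

Finally, $E(v)\in-\R_+\partial_J$, so $|\xi(b)|\le\beta\le|\Delta(b)|$. By
(\ref{size}) and (\ref{error}), both $|\pi(b)\xi(b)|$ and $\beta^2$ are at most
$C\e\g+o(1)|A|$. Combining (\ref{exact}), (\ref{direct}) and (\ref{coercive}), we
obtain
\[
0\le(-\kappa_0+C\e)\g-(m_\e-o(1))|A| .
\]
Choose $\e<\kappa_0/C$. Then eventually $\g=0$ and $|A|=0$, that is, $v=u$. This
is a contradiction.
\end{proof}

Neither part of the theorem requires $\lambda\ne0$. In particular, both apply to
strictly abnormal extremals.

\section{Some examples}

In the following examples the interval is $[0,T]$, both end points are at the
origin, and $u=0$. In each of them $(\eta,\lambda)=(0,-1)$ is the only
multiplier up to a positive factor, and $u$ is the only maximizer of $h$.

\begin{exa}
The constant in (\ref{discriminant}) is optimal for every $q$. Consider
\[
\dot x_1=x_2,\ \dots,\ \dot x_{q-1}=x_q,\ \dot x_q=v,\qquad
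L=x_1^2-\kappa x_1v^2+v^4 .
\]
The corank is one. For $y=w=1$ and $z=0$ we find $Y_{q-1}=(-1)^{q-1}p_1$ and
$Y_q=2(-1)^{q-1}x_1$. Thus $K_1=\dots=K_{q-1}=0$ and $K_q=2$. Also
$h''=2\kappa x_1$ and $h''''=-24$, so (\ref{discriminant}) reads $|\kappa|\le2$.
For these values of $\kappa$ we have $L\ge0$, and $u$ is optimal.

For $|\kappa|>2$, Theorem~\ref{main} shows that $u$ is not optimal, however
small $T$ is. Yet the maximum condition and the inequality $K_q\ge0$ hold
strictly, and the ordinary second variation of the cost, $\int\xi_1^2$, is
positive definite.
\end{exa}

\begin{exa}
In higher corank, ``neutral'' cannot be replaced by ``singular'' in
Theorem~\ref{main}, even if the multiplier is unique. Take $T=1/3$ and
\[
\dot x_1=v_1,\qquad \dot x_2=v_1^2+v_2^3,\qquad
L=x_1^2-3x_1v_1^2+v_1^4+v_2^4 .
\]
As in the previous example, (\ref{discriminant}) fails for the singular fields
$y=w=(1,0)$ and $z=0$. Nevertheless $u$ is optimal. To see this, put
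$A_i=\int v_i^4$. H\"older's inequality and the end point condition give
\[
|x_1|\le T^{3/4}A_1^{1/4},\qquad
\int v_1^2=-\int v_2^3\le T^{1/4}A_2^{3/4}.
\]
Hence $3\int x_1v_1^2\le A_1^{1/4}A_2^{3/4}\le A_1+A_2$, and $\J\ge0$.
\end{exa}

\begin{exa}
The correction can move the first conjugate time, even when
(\ref{discriminant}) reduces to $K_1\ge0$. Consider
\[
\dot x_1=v,\qquad \dot x_2=x_1+v^2,\qquad L=x_1^2-x_2^2+v^4 .
\]
The corank is one. A critical variation satisfies $\dot\xi_1=z$ and
$\dot\xi_2=\xi_1+w^2$, with $\xi(0)=\xi(T)=0$, and
\[
-\Omega_\zeta=\g-\int\xi_2^2,\qquad \g=\int(\xi_1^2+w^4).
\]
For $w=0$, Wirtinger's inequality shows that this form is positive definite
for all $T<\pi$. We claim that optimality is already lost at
\[
T_*=\tfrac\pi2\big(1+\tfrac1{\sqrt2}\big)<\pi .
\]

We have $\xi_1^2+w^4\ge\frac12(\dot\xi_2)_+^2+(\dot\xi_2)_-^2$. Put
$m=\max|\xi_2|$. The function $\xi_2$ passes between $0$ and an extreme value
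$\pm m$ once upwards and once downwards. Therefore
\[
-\Omega_\zeta+m^2T\ge\int\big(\sqrt2\,(\dot\xi_2)_++2(\dot\xi_2)_-\big)
\sqrt{m^2-\xi_2^2}\;dt\ge m^2T_* .
\]
Rescaling the interval to length $T_*$, we get $\int\xi_2^2\le(T/T_*)^2\g$. So for
$T<T_*$, Theorem~\ref{converse} shows that $u$ is strictly locally optimal in
every compact neighbourhood of its graph.

Now let $T>T_*$. Let $\xi_2$ rise from $0$ to $1$ as $\sin(\sqrt2\,t)$, remain
equal to $1$, and then fall to $0$ as $\sin(T-t)$. Take $\xi_1=w^2=\dot\xi_2/2$
on the rising part, and $\xi_1=\dot\xi_2$, $w=0$ elsewhere. Then
$\g-\int\xi_2^2=T_*-T<0$. Approximate $\xi_1$ in $L^2$ and $w$ in $L^4$ by smooth
functions with compact support in $]0,T[$, keeping $\int(\xi_1+w^2)=0$. This
gives a critical variation with $\Omega_\zeta>0$, so $u$ is not optimal.
\end{exa}

\end{document}
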